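\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\1}{\mathbf{1}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\ave}{ave}

\begin{document}
\title{Optimal rate of aggregation of classifiers under low noise and regularity conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine, up to constants, the smallest residual in an oracle inequality with leading constant one for $M$ classifiers, when the conditional probability function is H\"older and satisfies the margin assumption. The result covers every margin parameter $\kappa>1$, regularity $\beta$, dimension $d$ and number $M$, with an unknown marginal distribution. The rate is governed by nonparametric testing rather than estimation, and for fixed $M$ it has an elbow at $\beta=d/4$. Empirical risk minimization, exponential weights and all other functions of the $M$ predictions miss it by a power of the sample size $n$. It does not follow from the entropy of the model. One procedure attains it adaptively to the margin and to regularity when $M\geq\log n$. For $M=2$, adaptation costs a power of $\log\log n$ which cannot be removed in general.
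\end{abstract}

\section{Introduction}

Let $(X,Y)$ be a random pair in $[0,1]^d\times\{-1,1\}$ with law $\pi$. We write $P$ for the law of $X$, and set $\eta(x)=\Prob(Y=1|X=x)$ and $\theta=2\eta-1$. The risk of a \emph{prediction rule} $f:[0,1]^d\to\{-1,1\}$ is $R(f)=\Prob(Y\neq f(X))$, and $R^*$ is its smallest possible value. A \emph{classifier} $\hat f_n$ is a rule built from a sample $D_n$ of $n$ independent copies of $(X,Y)$. We allow auxiliary randomization, in upper and lower bounds alike.

Fix a dictionary $\cF=\{f_1,\ldots,f_M\}$ of $M\geq2$ rules, repetitions being allowed, and put $L=\log_2M$. The \emph{residual} of $\hat f_n$ is
$$\cE(\hat f_n,\cF,\pi)=\E R(\hat f_n)-\min_{f\in\cF}R(f).$$
A bound on it is an \emph{exact oracle inequality}. Without assumptions its optimal order is $\sqrt{L/n}$, attained by empirical risk minimization (ERM), see \cite{dgl}. Faster rates are usually derived from Tsybakov's condition \cite{tsy04}, which we state in its tail form.

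\smallskip\noindent{\bf (MA) Margin assumption.} \emph{Let $\kappa>1$ and $\alpha=1/(\kappa-1)$. The law $\pi$ satisfies MA($\kappa$) if $P(|\theta|\leq t)\leq c_0t^\alpha$ for all $t>0$.}
\smallskip

Under MA($\kappa$), Lecu\'e \cite{lec06} bounded the excess risk of aggregation with exponential weights (AEW) by $2(1+a)\delta+C_a(L/n)^{\kappa/(2\kappa-1)}$ for any $a>0$, where $\delta=\min_{\cF}R-R^*$. In \cite[Theorem 3]{lec07} he proved the exact inequality
\begin{equation}\label{erm}
\cE(\hat f_n^{\rm ERM},\cF,\pi)\leq C\sqrt{\frac{\delta^{1/\kappa}L}{n}}+C\Big(\frac Ln\Big)^{\frac{\kappa}{2\kappa-1}}.
\end{equation}
If no member of $\cF$ is close to the Bayes rule, this is again the slow rate. The margin assumption alone cannot prevent that, even for noiseless labels \cite{bu}. The paper \cite{lec06} also asks for a theoretical reason to prefer aggregation to ERM. Such reasons are now known for strongly convex losses \cite{lec07b,jrt,aud}, but they rest on a curvature that the misclassification error lacks.

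We study the residual in the regularity model of \cite{lec06,at}. Let $\Sigma(\beta,\Lambda)$ be the set of continuous functions $g$ on $[0,1]^d$ which are $\lceil\beta\rceil-1$ times continuously differentiable in the interior and satisfy there $|g(y)-g_x(y)|\leq\Lambda\|x-y\|^\beta$. Here $g_x$ is the Taylor polynomial of degree $\lceil\beta\rceil-1$ at $x$. The model $\cP_{\kappa,\beta}$ consists of the laws such that MA($\kappa$) holds, $\eta\in\Sigma(\beta,\Lambda)$, and $P$ has a Lebesgue density bounded by $\mu_{\max}$. Throughout,
$$\rho=\frac d\beta,\qquad h_*=n^{-\frac1{2+\alpha+\rho}},\qquad L_*=h_*^{-\rho}.$$

The minimax excess risk over $\cP_{\kappa,\beta}$ is of order $h_*^{1+\alpha}$. It is attained by classifiers built on a sup-norm net, and the upper bound uses only MA($\kappa$) and the entropy bound $C\epsilon^{-\rho}$ (\cite[Theorems 4.1 and 4.2]{at}, \cite[Theorem 4]{lec06}). One can train such a classifier on half of the sample, add it to $\cF$, and apply (\ref{erm}) to the other half. For $L\leq L_*$ this gives the residual
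\begin{equation}\label{sieve}
C\sqrt{Lh_*^\alpha/n},
\end{equation}
which is the best bound that we can derive from earlier work. We prove the following results.
\begin{enumerate}
\item We find the optimal residual over $\cP_{\kappa,\beta}$ for all $\kappa,\beta,d,M$ and $n$. It is polynomially smaller than (\ref{sieve}) whenever $L$ is polynomially smaller than $L_*$.
\item ERM, AEW and all other combinations of the $M$ predictions remain at $\sqrt{L/n}$ in this model. Under an entropy assumption alone, (\ref{sieve}) cannot be improved.
\item We give an aggregate which uses neither $\kappa$ nor $\beta$. It loses at most a power of $\log\log n$, and we show that this loss is necessary in a range of parameters.
\end{enumerate}

The closest work is that of Bousquet and Zhivotovskiy \cite{bz}. We take from them the idea that it suffices to beat a coin toss on the set where two nearly optimal rules disagree, and to do so by local majority votes. Our selection step, like theirs, descends from Audibert's star algorithm \cite{aud} and Mendelson's midpoints \cite{men}. Their fast rates for the misclassification error concern rules which differ at finitely many points, or discrete marginals. Noiseless labels are treated in the same spirit in \cite{bu,bhms}, and our main lower bound uses a slightly biased random labelling, as in \cite{bu}. The general problem of competing with one class when the labels come from another is studied in \cite{hp}.

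The main new difficulty is to beat a coin toss by the optimal amount when $\beta>1$. The set of disagreement is arbitrary, the marginal is unknown and irregular, and there are too few observations to estimate $\theta$. We use two different arguments. One rests on the Yao--Yao partition theorem \cite{yy,leh}. The other is a multiscale argument which works when $\beta<d/4$, and this covers all the cases where the first lacks data.

Section 2 gives the optimal rate and the procedure. Section 3 deals with adaptation, and Section 4 contains the proofs. Constants $c,C,\ldots$ are positive and never depend on $n$, $\cF$ or $\pi$. They may depend on $\kappa,\beta,d,\Lambda,c_0$ and on the degree $r$ introduced below. In lower bounds we assume that $\mu_{\max}\geq4$ and that $c_0$ exceeds a constant depending on the other parameters.

\section{Oracle Inequality}

For $L>0$ define
\begin{equation}\label{hn}
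h_n(L)=\max\left\{\Big(\frac L{n^2}\Big)^{\frac1{4+2\alpha+\rho}},\ \Big(\frac L{n^3}\Big)^{\frac1{4+3\alpha+2\rho}}\right\}.
\end{equation}
This function is increasing, and $h_n(L_*)=h_*$. Our main result identifies the optimal rate of aggregation in the sense of \cite{tsy03}.

\begin{theorem}[Optimal rate]\label{main}
Let $\kappa>1$, $\beta>0$ and $d\geq1$. For all $n\geq1$ and $M\geq2$, with $\bar L=\min(\log_2M,L_*)$,
$$c\sqrt{\frac{\bar L\,h_n(\bar L)^\alpha}{n}}\leq
\sup_{f_1,\ldots,f_M}\ \inf_{\hat f_n}\ \sup_{\pi\in\cP_{\kappa,\beta}}\cE(\hat f_n,\cF,\pi)
\leq C\sqrt{\frac{\bar L\,h_n(\bar L)^\alpha}{n}}.$$
\end{theorem}

For fixed $M$ the rate is
$$n^{-\frac12-\frac{\beta}{2\beta+(\kappa-1)(4\beta+d)}}\ \text{ if }\beta\geq\frac d4,
\qquad
n^{-\frac12-\frac{3\beta}{6\beta+4(\kappa-1)(2\beta+d)}}\ \text{ if }\beta<\frac d4.$$
For $L\geq L_*$ it equals the minimax excess risk $h_*^{1+\alpha}$. The lower bound uses a single marginal, so knowing $P$ would not improve the rate.

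To interpret (\ref{hn}), note that a region where $|\theta|$ is of order $h$ can contain about $N=nh^\alpha$ observations. The level $h_*$ solves $h=N^{-\beta/(2\beta+d)}$, the rate of estimation. For $L=1$, the first term of (\ref{hn}) solves $h=N^{-2\beta/(4\beta+d)}$, Ingster's rate of testing \cite{is}. The second term takes over when a typical cube of side $h^{1/\beta}$ receives less than one of these observations.

Call a classifier a \emph{combination} if it has the form $x\mapsto\Phi_n(f_1(x),\ldots,f_M(x))$, where the map $\Phi_n$ depends on the data in any way. Penalized ERM, the sign of the AEW and all weighted votes are combinations.

\begin{theorem}[Combinations are suboptimal]\label{comb}
If $L\leq L_*$, there is a dictionary of $M$ rules for which every combination satisfies
$\sup_{\pi\in\cP_{\kappa,\beta}}\cE(\hat f_n,\cF,\pi)\geq c\sqrt{L/n}$.
\end{theorem}

Thus aggregation does beat ERM for the misclassification error in this model, but only if it uses the position of $x$. The next result shows that, unlike the minimax excess risk, the optimal residual cannot be obtained from entropy.

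\begin{theorem}[Entropy is not enough]\label{entropy}
If $L\leq L_*$, there are a dictionary of $M$ rules and a class $\Theta$, depending on $n$ and $M$, with the following properties. The sup-norm $\epsilon$-entropy of $\Theta$ is at most $C\epsilon^{-\rho}$ for all $\epsilon>0$. Every classifier has residual at least $c\sqrt{Lh_*^\alpha/n}$ for some $\pi$ with $\theta\in\Theta$ which satisfies MA($\kappa$) and the density bound.
\end{theorem}

For example, take $\kappa=2$, $\beta=2$, $d=8$ and $M$ fixed. The minimax excess risk is $n^{-2/7}$. The residual is $n^{-1/2}$ for ERM, $n^{-4/7}$ in (\ref{sieve}), and $n^{-3/5}$ for an optimal aggregate.

We now construct the aggregate. It depends on an integer $r\geq1$ and on a nonempty set of levels $\cJ\subset\{0,\ldots,\lceil2\log_2n\rceil\}$. For a bounded function $\psi$ let $\Gamma(\psi)=\E[Y\psi(X)]$ be its \emph{gain}, so that $R(f)=(1-\Gamma(f))/2$ for a rule $f$. We need a geometric fact.

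\begin{lemma}\label{yao}
For $q\geq1$ put $I=2^q$. There is an integer $V=V(q)$ such that to any $z_1,\ldots,z_t\in[0,1]^q$ one can measurably assign polytopes $T_1,\ldots,T_I$ with at most $V$ vertices and the following properties. Each $T_i$ contains at least $t/I$ of the points, counted with multiplicity. Every affine function is nonnegative on all of some $T_i$, or nonpositive on all of some $T_i$.
\end{lemma}

\noindent\emph{Splitting.} Put $s=n/10$. Cut from $D_n$ five consecutive subsamples $D^0,\ldots,D^4$ whose sizes are independent Poisson variables with mean $s$. If the sizes add up to more than $n$, output $f_1$. Write $\Gamma_k(\psi)=s^{-1}\sum_{(X_i,Y_i)\in D^k}Y_i\psi(X_i)$.

\smallskip\noindent\emph{Test sets.} Let $A$ be a measurable set. The dyadic cubes of level $j$ partition $[0,1]^d$ into $2^{jd}$ parts. For such a cube $Q$ let $u_Q:Q\to[0,1]^d$ be the natural rescaling. Let $\Phi_Q=(u_Q^{\mathbf a})_{1\leq|\mathbf a|\leq r}$ be the vector of its monomials, with values in $[0,1]^q$.

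Apply Lemma \ref{yao} to the images under $\Phi_Q$ of the points of $D^0$ lying in $A\cap Q$. This gives polytopes $T_{Q,i}$, which we take to be empty if there are no such points. For $i\leq I$, $0\leq|\mathbf a|\leq r$ and $\lambda\in(0,1)$, define
\begin{align*}
\cY_{j,i}&=\{A\cap Q\cap\Phi_Q^{-1}(T_{Q,i}):\ Q\text{ of level }j\},\\
\cS_{j,\mathbf a,\lambda}&=\{A\cap Q\cap\{u_Q^{\mathbf a}>\lambda\}:\ Q\text{ of level }j\}.
\end{align*}
Each of these families consists of disjoint subsets of $A$.

\smallskip\noindent\emph{Local votes.} Given a subsample and a family $\cS$ of disjoint sets, put
$$\psi[\cS]=\sum_{S\in\cS}\sgn\Big(\sum_{X_i\in S}Y_i\Big)\1_S,\qquad\sgn(0)=0.$$
With $\ave$ denoting the uniform average, set
\begin{equation}\label{psi}
\psi_{A,j}=\frac12\ave_i\psi[\cY_{j,i}]+\frac12\sum_{k=0}^j\varpi_{jk}\ave_{\mathbf a,\lambda}\psi[\cS_{k,\mathbf a,\lambda}],
\end{equation}
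where $\varpi_{jk}=\frac14\big((1+k)^{-2}+(1+j-k)^{-2}\big)$. Since $\sum_k\varpi_{jk}\leq1$, we have $|\psi_{A,j}|\leq\1_A$. We write $\psi^1_{A,j}$ or $\psi^3_{A,j}$ when the votes are taken in $D^1$ or $D^3$. Let $\hat\jmath(A)$ maximize $\Gamma_2(\psi^1_{A,j})$ over $j\in\cJ$, and put $\psi_A=\psi^3_{A,\hat\jmath(A)}$.

\smallskip\noindent\emph{Aggregation.} Choose
\begin{equation}\label{star}
\hat f\in\arg\max_{f\in\cF}\Gamma_4(f),\qquad
\hat g\in\arg\max_{g\in\cF}\big[\Gamma_4(g)+\Gamma_4(\psi_{\{\hat f\neq g\}})\big].
\end{equation}
The function $F=(\hat f+\hat g)/2+\psi_{\{\hat f\neq\hat g\}}$ takes values in $[-1,1]$. Our aggregate is $\tilde f_n=2\1_{\{F\geq U\}}-1$, with $U$ independent and uniform on $[-1,1]$. Criterion (\ref{star}) counts only half of the contribution of the local votes to $2\Gamma_4(F)$. The other half absorbs the random error.

The key estimate concerns the mean gain $g_j(A)=\E[\Gamma(\psi^1_{A,j})\,|\,D^0]$. Put
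$$\varphi(m)=\min(m,\sqrt m),\qquad j(h)=\lceil\beta^{-1}\log_2(1/h)\rceil.$$

\begin{proposition}\label{weak}
Assume MA($\kappa$) and $\eta\in\Sigma(\beta,\Lambda)$ with $\beta\leq r+1$. Let $h\in(0,1]$ and $m=nh^{\alpha+\rho}$, and suppose that $m\geq1$ or $\beta<d/4$. There are constants $C_1,c$ such that, for $t>0$ and any set $A$ with $P(A)\geq C_1(h^\alpha+t/n)$, with probability at least $1-2e^{-t}$,
$$g_{j(h)}(A)\geq c\,P(A)\,h\min\{1,h\varphi(m)\}.$$
\end{proposition}

\begin{theorem}[Oracle inequality]\label{oracle}
Assume MA($\kappa$) and $\eta\in\Sigma(\beta,\Lambda)$ with $\beta\leq r+1$. Let $L\leq L_*$ and $L'=\min(L+\log|\cJ|,L_*)$. If $j(h_n(L'))\in\cJ$, then for every dictionary of $M$ rules
$$\E R(\tilde f_n)\leq\min_{f\in\cF}R(f)+C\sqrt{\frac{L\,h_n(L')^\alpha}{n}}.$$
\end{theorem}

Neither statement requires any assumption on the marginal $P$. The constants grow quickly with $d$ and $r$, and we make no claim of practical efficiency.

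\section{Adaptivity to the Margin and to Regularity}

To attain the rate of Theorem \ref{main} we use a single level, which depends on $\kappa$ and $\beta$. Let $\tilde f_n^{\rm adp}$ be the aggregate with $\cJ=\{0,\ldots,\lceil2\log_2n\rceil\}$. It does not depend on $\kappa,\beta,c_0$ or $\Lambda$.

\begin{corollary}\label{adapt}
For all $\kappa>1$, $\beta\leq r+1$, $n\geq3$ and every dictionary with $L\leq L_*$,
$$\sup_{\pi\in\cP_{\kappa,\beta}}\cE(\tilde f_n^{\rm adp},\cF,\pi)\leq C\sqrt{\frac{L\,h_n(L+\log\log n)^\alpha}{n}}.$$
In particular, $\tilde f_n^{\rm adp}$ attains the optimal rate if in addition $M\geq\log n$.
\end{corollary}

For the excess risk, adaptation to both parameters costs only a constant \cite[Theorem 5]{lec06}. For the residual this fails, and the power of $\log\log n$ above is in general the right one. The phenomenon is the analogue of the one found by Spokoiny \cite{spo} in adaptive testing, and our proof uses his mixture over scales.

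\begin{theorem}\label{price}
Let $O$ be a nonempty open subset of $\{(\kappa,\beta):d/4<\beta<\kappa-1\}$. There is a dictionary of two rules such that, for $n$ large enough, every classifier satisfies
$$\sup_{(\kappa,\beta)\in O}\ \sup_{\pi\in\cP_{\kappa,\beta}}
\frac{\cE(\hat f_n,\cF,\pi)}{\sqrt{h_n(\log\log n)^\alpha/n}}\geq c.$$
Here $c$ and the required size of $c_0$ depend on $O$, $d$ and $\Lambda$.
\end{theorem}

We do not claim that the loss is necessary outside this range of parameters.

\section{Proofs}

We write $\|\cdot\|_{\rm sg}$ for the sub-Gaussian norm and use its standard properties \cite[Sections 2.5--2.6]{ver}. In particular, $\|\sum\xi_k\|_{\rm sg}^2\leq C\sum\|\xi_k\|_{\rm sg}^2$ for independent centered variables. Note that $\varphi(zm)\geq\sqrt z\varphi(m)$ for $z\geq1$, and $\varphi(zm)\leq\sqrt z\varphi(m)$ for $z\leq1$.

Let $1\leq L\leq L_*$, $h=h_n(L)$, $N=nh^\alpha$ and $m=Nh^\rho$. Then
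\begin{equation}\label{balance}
Nh^4\varphi(m)^2=L,\qquad h\leq1,\qquad L\leq h^{-\rho}\leq n^{3/2},\qquad L\leq Nh^2.
\end{equation}
The identity restates (\ref{hn}). The next two claims follow from $n^{-3/(2\rho)}\leq h\leq h_*$. The last follows from $N^2h^4\geq Lh^{-\rho}\geq L^2$.

\medskip\noindent{\bf Proof of Lemma \ref{yao}.}
The Yao--Yao theorem \cite{yy,leh} states the following. Given a probability measure on $\mathbb R^q$ with a continuous positive density, the space can be cut into $2^q$ simplicial cones of equal mass, with a common apex, so that every hyperplane misses the interior of one of them.

Apply it to the empirical measure of the $z_i$ convolved with a centered Gaussian law of covariance ${\rm Id}/k$. Intersect the closed cones with $[-1,2]^q$. We get polytopes $T_i^k$ defined by $3q$ inequalities, hence with a bounded number of vertices. Their masses tend to $1/I$. Along a subsequence the vertices converge, and we let $T_i$ be the convex hull of the limits.

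By the portmanteau theorem, every closed neighbourhood of $T_i$ has empirical mass at least $1/I$, and hence so has $T_i$. A given affine function has the same weak sign on $T_i^k$ for some $i$ and infinitely many $k$ in the subsequence. It therefore has that sign on $T_i$. Finally, the required properties form a semialgebraic condition on the points and the vertices. The vertices can thus be chosen as semialgebraic, hence Borel, functions of the points. \qed

\begin{lemma}\label{vote}
Let $\cS$ be a family of at most $K$ disjoint subsets of $A$, and put $\Delta(\cS)=\sum_{S\in\cS}|\int_S\theta\,dP|$. Let $G=\Gamma(\psi[\cS])$, where the votes are taken in a Poisson sample of mean size $s$. Then $\E G\geq0$, $\|G-\E G\|_{\rm sg}\leq C\sqrt{P(A)/s}$, and for every $\gamma>0$
\begin{equation}\label{gain}
\E G\geq c\min\{1,\gamma\varphi(sP(A)/K)\}\,\big(\Delta(\cS)-2\gamma P(A)\big).
\end{equation}
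\end{lemma}

\noindent{\bf Proof.}
The contributions of the different sets to $G$ are independent. Fix $S$ with $w=P(S)>0$. By symmetry assume $\mu=\int_S\theta\,dP\geq0$. The contribution of $S$ is $\xi=\mu\sgn(Z_+-Z_-)$, where $Z_\pm$ are independent Poisson variables with means $\lambda_\pm=s(w\pm\mu)/2$. Chernoff's bound gives
$$\Prob(Z_+\leq Z_-)\leq e^{-(\sqrt{\lambda_+}-\sqrt{\lambda_-})^2}\leq e^{-s\mu^2/(2w)}.$$
Since $0\leq\mu-\xi\leq2\mu$, we get $\Prob(\mu-\xi>y)\leq e^{-sy^2/(8w)}$ for $y\geq0$. Centering and summing proves the sub-Gaussian bound.

Let $H_t(v)$ be the expected sign of a sum of $t$ independent signs with mean $v\in[0,1]$. For $t=2k+1$,
$$H_t'(v)=t\binom{2k}{k}4^{-k}(1-v^2)^k.$$
This is nonnegative, and at least $\sqrt{t/8}$ for $v\leq t^{-1/2}$. Deleting one sign at random shows that $H_{2k+2}=H_{2k+1}$. Hence $H_t(v)\geq\frac14\min(1,v\sqrt t)$ for all $t$.

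The number of observations in $S$ is Poisson with mean $sw$. If $sw\leq8$, it is positive with probability at least $c\varphi(sw)$. Otherwise it is at least $sw/2$ with probability at least $1/2$. Thus
$$\E\xi\geq c\mu\min\{1,\mu\varphi(sw)/w\}\geq0.$$
Put $w'=w+P(A)/K$ and $\varphi_0=\varphi(sP(A)/K)$. As $\varphi(sw)/w$ is nonincreasing in $w$, it is at least $\varphi_0/w'$. Distinguishing whether $\mu\geq\gamma w'$ or not, we get
$$\E\xi\geq c(\mu-\gamma w')\min(1,\gamma\varphi_0).$$
The numbers $w'$ add up to at most $2P(A)$, and (\ref{gain}) follows. \qed

\medskip
By (\ref{psi}) and the triangle inequality, the lemma gives, conditionally on $D^0$,
\begin{equation}\label{conc}
g_j(A)\geq0,\qquad\|\Gamma(\psi_{A,j})-g_j(A)\|_{\rm sg}\leq C\sqrt{P(A)/n}.
\end{equation}
It also shows that any term of (\ref{psi}) may be discarded when bounding $g_j(A)$ from below.

\medskip\noindent{\bf Proof of Proposition \ref{weak}.}
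For a cube $Q$ of level $k$, let $v_Q$ be the Taylor polynomial of $\theta$ at its center. Its degree is at most $r$, and $|\theta-v_Q|\leq C_02^{-k\beta}$ on $Q$ for some $C_0\geq1$. Put $j=j(h)$ and $\tau=2C_0h$. Then $h^{-\rho}\leq2^{jd}\leq2^dh^{-\rho}$, and $|\theta-v_Q|\leq\tau/2$ on cubes of level $j$. For $C_1$ large enough,
\begin{equation}\label{setup}
P(|\theta|<\tau)\leq\frac{P(A)}{16I},\qquad sP(A)2^{-jd}\geq m.
\end{equation}

\emph{Case 1: $m\geq1$.} For $Q$ of level $j$ put $w_Q=P(A\cap Q)$, and let $S_{Q,i}$ be the corresponding member of $\cY_{j,i}$. Say that $Q$ \emph{fails} if $P(S_{Q,i})<w_Q/(2I)$ for some $i$.

Polytopes with at most $V$ vertices form a Vapnik--Chervonenkis class. Given that $k$ points of $D^0$ fall in $A\cap Q$, Lemma \ref{yao} and the Vapnik--Chervonenkis inequality \cite[Chapter 12]{dgl} bound the probability of failure by $Ce^{-ck}$. Averaging over the Poisson variable $k$ gives the bound $Ce^{-cnw_Q}$.

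The variables $w_Q\1_{\{Q\text{ fails}\}}$ are independent. By the last bound, they have means at most $C/n$ and squared sub-Gaussian norms at most $Cw_Q/n$. As $m\geq1$, there are at most $2^dnh^\alpha$ of them. With probability at least $1-2e^{-t}$, their sum is therefore at most
$$Ch^\alpha+C\sqrt{P(A)t/n}\leq P(A)/4,$$
provided $C_1$ is large enough. We work on this event.

Say that $Q$ is \emph{noisy} if $P(A\cap Q\cap\{|\theta|<\tau\})>w_Q/(4I)$. By (\ref{setup}), the weights $w_Q$ of the noisy cubes add up to at most $P(A)/4$.

Suppose that $Q$ neither fails nor is noisy. The polynomial $v_Q$ is an affine function of $\Phi_Q$, so it has a constant weak sign on some $S=S_{Q,i}$. Say it is nonnegative. Then $\theta\geq-\tau/2$ on $S$. On at least half of the mass of $S$ we have $|\theta|\geq\tau$, and hence $\theta\geq\tau$. It follows that
$$\int_S\theta\,dP\geq\frac{\tau P(S)}4\geq\frac{\tau w_Q}{8I}.$$
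Summing over these cubes gives $\ave_i\Delta(\cY_{j,i})\geq\tau P(A)/(16I^2)$. Average (\ref{gain}) over $i$, with $K=2^{jd}$ and $\gamma=\tau/(64I^2)$. Together with (\ref{setup}) this proves the claim.

\smallskip
\emph{Case 2: $m<1$ and $\beta<d/4$.} Here the bound is deterministic. The idea is to use $\theta$ as its own test function and to decompose it by scales. Let $\theta_k=\sum_Qv_Q\1_Q$, the sum being over cubes of level $k$, and let $\theta_{-1}=0$. We have $\theta\theta_j\geq\theta^2/2-\tau^2/8$. By (\ref{setup}),
\begin{equation}\label{self}
\sum_{k=0}^j\int_A\theta(\theta_k-\theta_{k-1})\,dP=\int_A\theta\theta_j\,dP\geq\frac{\tau^2P(A)}8.
\end{equation}
On a cube $Q$ of level $k$, the function $\theta_k-\theta_{k-1}$ is a polynomial of degree at most $r$, bounded by $C2^{-k\beta}$. By equivalence of norms, its coefficients in the monomials $u_Q^{\mathbf a}$ are bounded by $C2^{-k\beta}$ too. Since $u_Q^{\mathbf a}=\int_0^1\1_{\{u_Q^{\mathbf a}>\lambda\}}d\lambda$, the $k$th term of (\ref{self}) is at most $C2^{-k\beta}\Delta_k$, where
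$$\Delta_k=\ave_{\mathbf a,\lambda}\Delta(\cS_{k,\mathbf a,\lambda}).$$
As $\sum_k\varpi_{jk}\leq1$, some $k\leq j$ satisfies
$$\Delta_k\geq4\gamma P(A),\qquad\text{with }\gamma=c\,\varpi_{jk}2^{k\beta}h^2.$$
Put $i=j-k$. Averaging (\ref{gain}) over $\mathbf a,\lambda$ and using (\ref{setup}), we obtain
$$g_j(A)\geq cP(A)\min\big\{\varpi_{jk}\gamma,\ \varpi_{jk}\gamma^2\varphi(2^{id}m)\big\}.$$
The first term is at least $ch^22^{k\beta}(1+k)^{-4}\geq c'h^2\geq c'h^2\varphi(m)$. For the second, use $2^{k\beta}h\geq2^{-i\beta}$ and $\varphi(2^{id}m)\geq2^{id/2}\varphi(m)$. It is at least
$$ch^2\varphi(m)\,2^{i(d/2-2\beta)}(1+i)^{-6}\geq c'h^2\varphi(m),$$
because $d>4\beta$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{oracle}.}
Put $h=h_n(L')$, $N=nh^\alpha$ and $m=Nh^\rho$. By (\ref{balance}), the claimed residual is at least $1/n$. The Poisson sizes add up to more than $n$ with probability at most $e^{-cn}$. We may therefore treat $D^0,\ldots,D^4$ as independent Poisson samples.

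If $m<1$, then $1\leq L'=h^{4-\rho}m^3$ forces $\rho>4$. So Proposition \ref{weak} applies in all cases. By (\ref{balance}),
$$a:=h\min\{1,h\varphi(m)\}=\sqrt{L'/N}\leq1.$$

Fix $t>0$. Put $t_1=t+2\log M$, $t_2=t_1+\log|\cJ|$, and
$$e_k(A)=C_2\big(\sqrt{P(A)t_k/n}+t_k/n\big),\qquad k=1,2.$$
For a fixed $\psi$ with $|\psi|\leq\1_A$, Bernstein's inequality for Poisson sums gives $|\Gamma_k(\psi)-\Gamma(\psi)|\leq\sqrt{2P(A)y/s}+y/s$ with probability at least $1-2e^{-y}$. We apply it, (\ref{conc}) and Proposition \ref{weak}, each time conditionally on the earlier subsamples, and take a union bound. For $C_2$ large enough, with probability at least $1-Ce^{-t}$, the following hold for all $f,g\in\cF$ and $A=\{f\neq g\}$:
\begin{enumerate}
\item[(i)] $|\Gamma_4(\psi)-\Gamma(\psi)|\leq e_1(A)$ for $\psi=(f-g)/2$ and for $\psi=\psi_A$;
\item[(ii)] $\Gamma(\psi_A)\geq g_{\hat\jmath(A)}(A)-e_1(A)$;
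\item[(iii)] $|\Gamma_2(\psi^1_{A,j})-g_j(A)|\leq e_2(A)$ for all $j\in\cJ$;
\item[(iv)] $g_{j(h)}(A)\geq caP(A)$ if $P(A)\geq C_1(h^\alpha+t_1/n)$.
\end{enumerate}

Let $f^\circ$ minimize $R$ over $\cF$, and put $A^\circ=\{\hat f\neq f^\circ\}$ and $\hat A=\{\hat f\neq\hat g\}$. Subtract $\Gamma_4(\hat f)$ from both criteria in (\ref{star}) and use (i). This gives
\begin{align*}
\Gamma(\hat f)&\geq\Gamma(f^\circ)-2e_1(A^\circ),\\
\Gamma(\hat g)+\Gamma(\psi_{\hat A})&\geq\Gamma(f^\circ)+\Gamma(\psi_{A^\circ})-3e_1(A^\circ)-3e_1(\hat A).
\end{align*}
We have $2\Gamma(F)=\Gamma(\hat f)+\Gamma(\hat g)+2\Gamma(\psi_{\hat A})$. Adding the two inequalities and using (ii), we find
\begin{equation}\label{offset}
\Gamma(f^\circ)-\Gamma(F)\leq\max_{A\in\{A^\circ,\hat A\}}\big[6e_1(A)-g_{\hat\jmath(A)}(A)\big].
\end{equation}

Since $\log|\cJ|\leq CL_*$, we have $t_2\leq CL'(1+t)=Ca^2nh^\alpha(1+t)$. Let $C_3$ be a large constant. If $P(A)\geq C_3h^\alpha(1+t)$, then (iv) applies, and
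$$e_1(A)\leq e_2(A)\leq CC_3^{-1/2}aP(A).$$
By (iii), $g_{\hat\jmath(A)}(A)\geq caP(A)-2e_2(A)$. So the bracket in (\ref{offset}) is negative.

If $P(A)<C_3h^\alpha(1+t)$, we use only $g_{\hat\jmath(A)}(A)\geq0$ and $L\leq N$. The bracket is then at most $C(1+t)\sqrt{Lh^\alpha/n}$.

Thus $\Gamma(f^\circ)-\Gamma(F)\leq C(1+t)\sqrt{Lh^\alpha/n}$ with probability at least $1-Ce^{-t}$. The mean of $R(\tilde f_n)$ over $U$ is $(1-\Gamma(F))/2$. Integrating in $t$ completes the proof. \qed

\medskip\noindent{\bf Proof of Corollary \ref{adapt}.}
By (\ref{balance}), $j(h_n(L'))\leq\lceil2\log_2n\rceil$. Moreover $h_n(L')\leq Ch_n(L+\log\log n)$. Apply Theorem \ref{oracle}. \qed

\medskip
The lower bounds share the following notation. Put $H_-=\{x_1\leq1/4\}$, $H_+=\{x_1\geq3/4\}$ and $H_0=[0,1/4]^d$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to $0$ on $H_-$ and to $1$ on $H_+$. Fix $h_0\in(0,1/2]$ with $2h_0\chi\in\Sigma(\beta,\Lambda)$. Our assumption on $c_0$ is $c_0\geq(2/h_0)^\alpha$.

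Given $K$, cut $H_0$ into $\lceil K^{1/d}\rceil^d$ equal cubes and keep $K$ of them. On the $k$th cube let $\zeta_k$ be a rescaled copy of a fixed smooth bump. The bump has values in $[0,1]$, is supported in the interior of the cube, and equals $1$ on the concentric cube of half the side. We call this smaller cube the $k$th \emph{cell}. Its volume lies between $16^{-d}/K$ and $1/K$. By scaling, $\epsilon\sum_k\pm\zeta_k\in\Sigma(\beta,\Lambda)$ whenever $0\leq\epsilon\leq cK^{-1/\rho}$. Note that $\eta\in\Sigma(\beta,\Lambda)$ is equivalent to $\theta\in\Sigma(\beta,2\Lambda)$.

\medskip\noindent{\bf Proof of Theorem \ref{main}.}
For $L\leq L_*$ the upper bound is Theorem \ref{oracle} with $r=\lceil\beta\rceil$ and $\cJ=\{j(h_n(L))\}$. For $L>L_*$ it is the bound $Ch_*^{1+\alpha}$ on the excess risk recalled in the introduction.

For the lower bound put $L_0=\lfloor\bar L\rfloor$, $h=h_n(L_0)$ and $N=nh^\alpha$. Take $K=L_0B$ cells with $B=\lceil h^{-\rho}/L_0\rceil$, so that $h^{-\rho}\leq K\leq2h^{-\rho}$. Group them into $L_0$ blocks of $B$ cells. By (\ref{balance}),
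\begin{equation}\label{bias}
h\varphi(N/K)\leq b\leq1,\qquad\text{where }b=\sqrt{L_0/(Nh^2)}.
\end{equation}

Let $h'=c_1h$ and $p=c_2h^\alpha$. The marginal $P$ spreads mass $p/K$ uniformly on each cell, and the remaining mass uniformly on $H_+$. For $\sigma\in\{-1,1\}^K$ put
$$\theta_\sigma=h_0\chi+h'\sum_k\sigma_k\zeta_k.$$
Choose $c_1\leq h_0$ small enough for the H\"older condition. Then choose $c_2\leq\min(16^{-d},c_0c_1^\alpha)$. The density bound holds. So does MA($\kappa$), because $p\leq c_0h'^\alpha$ and $c_0h_0^\alpha\geq1$.

For $\omega\in\{-1,1\}^{L_0}$, let $f_\omega$ equal $\omega_l$ on block $l$ and $1$ elsewhere. These are at most $M$ rules. Draw $\omega$ uniformly. Given $\omega$, draw the $\sigma_k$ independently, with mean $b\omega_l$ in block $l$. Under this prior the mean gain of $f_\omega$ is $(1-p)h_0+ph'b$. The mean gain of any classifier is at most
$$(1-p)h_0+ph'\delta_n,\qquad\text{where }\delta_n=\E\big|\E[\sigma_1|D_n]\big|.$$
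We show that $\delta_n\leq b/2$ for $c_2$ small. The mean residual is then at least $ph'b/4=c\sqrt{L_0h^\alpha/n}$, which suffices since $L_0\geq\bar L/2$.

The sequence $\delta_n$ is nondecreasing, and a Poisson variable with mean $2n$ is at least $n$ with probability at least $1/2$. So $\delta_n\leq2\delta'$, where $\delta'$ is the same quantity for a Poisson sample of mean size $2n$.

In that experiment the data in different cells are independent given $\sigma$. Write the law of the data in one cell, given the sign $\pm1$ of that cell, as $\nu_\pm=(1\pm z)\nu$ with $\nu=(\nu_++\nu_-)/2$. Given that the cell contains $t$ observations, the $\nu$-mean of $z^2$ is at most the squared Hellinger distance between the two laws of the labels, namely
$$2\big(1-(1-h'^2)^{t/2}\big)\leq2th^2.$$
The number $t$ is Poisson with mean $m'=2c_2N/K$, and $\E\sqrt t\leq\varphi(m')$. By (\ref{bias}),
$$\E_\nu|z|\leq\sqrt2\,h\varphi(m')\leq2\sqrt{c_2}\,b,\qquad
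Bb^2\E_\nu z^2\leq2Bb^2m'h^2=4c_2.$$

Only the data in the first block, say cells $1,\ldots,B$, bear on $\sigma_1$. Put $Z_\pm=\prod_{k=2}^B(1\pm bz_k)$. Under $\nu^{\otimes B}$ these variables are nonnegative, independent of $z_1$, and have mean $1$ and variance at most $e^{4c_2}-1$. Bayes' formula gives
\begin{align*}
\delta'&=\tfrac12\E_{\nu^{\otimes B}}\big|(z_1+b)Z_++(z_1-b)Z_-\big|\\
&\leq\E_\nu|z|+\tfrac b2\E_{\nu^{\otimes B}}|Z_+-Z_-|
\leq b\big(2\sqrt{c_2}+\sqrt{e^{4c_2}-1}\big).
\end{align*}
This is at most $b/4$ for $c_2$ small. \qed

\medskip\noindent{\bf Proof of Theorem \ref{comb}.}
Take $K=\lfloor L\rfloor$ cells, and let $P$ be uniform on $H_-\cup H_+$. Each cell has mass $w$ of order $1/K$. For $\omega\in\{-1,1\}^K$ put
$$\theta_\omega=h_0(2\chi-1)+\epsilon\sum_k\omega_k\zeta_k,\qquad\epsilon=c_1\sqrt{K/n}.$$
Since $K\leq L_*$, we have $\epsilon\leq c_1K^{-1/\rho}$. For $c_1$ small, $|\theta_\omega|\geq h_0/2$ almost surely, and these laws belong to $\cP_{\kappa,\beta}$.

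Let $A_k$ be the union of the $k$th cell and its translate by $(3/4,0,\ldots,0)$. Then $\int_{A_k}\theta_\omega\,dP=\epsilon w\omega_k$. Let $f_\omega$ equal $\omega_k$ on $A_k$. Elsewhere let it equal $2\1_{\{x_1\geq1/2\}}-1$, which is the Bayes rule.

Every member of this dictionary is constant on $A_k$. So a combination takes a constant value $\hat\omega_k$ there, and under $\theta_\omega$
$$R(\hat f_n)-R(f_\omega)\geq\epsilon w\sum_k\1_{\{\hat\omega_k\neq\omega_k\}}.$$
If $\omega$ and $\omega'$ differ in one coordinate, the Kullback--Leibler divergence between the laws of $D_n$ is at most $Cnw\epsilon^2\leq C'$. By Assouad's lemma \cite[Theorem 2.12]{tsy09}, the expectation of the right-hand side is at least $c\epsilon$ for some $\omega$. \qed

\medskip\noindent{\bf Proof of Theorem \ref{entropy}.}
Repeat the construction in the proof of Theorem \ref{main} with $h=h_*$ and $c_1=h_0$. Now $Nh^2=h^{-\rho}\geq L_0$, so $b\leq1$. Take $B$ so large that (\ref{bias}) holds. The H\"older condition is lost, but the rest of the argument is unchanged. Under the prior $\Pi$ on $(\omega,\sigma)$, the mean gain of $f_\omega$ exceeds that of every classifier by at least $ph'b/2$.

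We replace $\Pi$ by a prior with small support. Let $\E_0$ refer to the law with $\theta=h_0\chi$, and let $\cL_\sigma$ be the likelihood ratio of $D_n$ with respect to it. Then $\E_0\cL_\sigma^2=(1+ph'^2)^n\leq\exp(h^{-\rho})$. Under any prior $\Pi'$, the best mean gain of a classifier is
$$(1-p)h_0+ph'\ave_k\E_0\Big|\int\sigma_k\cL_\sigma\,d\Pi'\Big|.$$
Let $\Pi'$ be the empirical measure of $T=\lceil16b^{-2}\exp(h^{-\rho})\rceil$ independent draws from $\Pi$. By the Cauchy--Schwarz inequality, passing from $\Pi$ to $\Pi'$ increases this quantity, in expectation, by at most
$$ph'\sqrt{\exp(h^{-\rho})/T}\leq ph'b/4.$$
The mean gain of $f_\omega$ is unchanged in expectation. Hence, for some realization of $\Pi'$, every classifier has mean residual at least $ph'b/8\geq c\sqrt{Lh_*^\alpha/n}$.

Let $\Theta$ consist of the corresponding $T$ functions $\theta_\sigma$. Its sup-norm diameter is at most $h$, so its $\epsilon$-entropy vanishes for $\epsilon\geq h$. For $\epsilon<h$ the entropy is at most $\log T\leq Ch^{-\rho}\leq C\epsilon^{-\rho}$, because $b^{-2}\leq h^{-\rho}$. \qed

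\medskip\noindent{\bf Proof of Theorem \ref{price}.}
Put $\ell=\log\log n$. Choose a nontrivial compact arc in $O$ on which $\alpha/(4+\rho)$ equals a constant $a_0$. Take it so short that some $\bar\beta$ satisfies $\beta<\bar\beta<1/\alpha$ along it. The constants below, including $h_0$, are uniform on the arc.

Since $\rho<4$, the first term of (\ref{hn}) is the larger one. Hence
$$p_0:=h_n(\ell)^\alpha=(\ell/n^2)^{a_0/(1+2a_0)}$$
is constant on the arc, while $h_n(\ell)^{-\rho}=p_0^{-\rho/(a_0(4+\rho))}$ varies by a power of $n$. So there are $J\geq c\log n$ consecutive integers $j$ for which some point of the arc has $h_n(\ell)^{-\rho}=K_j:=2^{jd}$. All these $K_j$ are at least $n^c$. Write $h_j$ for the corresponding value of $h_n(\ell)$, and put $N=np_0$. Then $N^2h_j^4=\ell K_j$.

Let $P$ spread mass $p=c_2p_0$ uniformly on $H_0$, and the rest uniformly on $H_+$. Let $f_{\pm1}$ equal $\pm1$ on $H_0$ and $1$ elsewhere. For each $j$, cut $H_0$ into $K_j$ equal cubes. On them place rescaled copies $\zeta_{jk}$ of
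$$\zeta(u)=\prod_{i=1}^d\big(4u_i(1-u_i)\big)^{\bar\beta},\qquad u\in[0,1]^d,$$
extended by zero. Draw $j$ and $\omega\in\{-1,1\}$ uniformly. Then draw independent signs $\sigma_k$ with mean $\omega/(h_j\sqrt N)$, which has modulus $(\ell K_j)^{-1/4}\leq1$. Set
$$\theta=h_0\chi+c_1h_j\sum_k\sigma_k\zeta_{jk}.$$
For $c_1$ small the H\"older condition holds, since $\beta<\bar\beta$. For $t<h_0$, Markov's inequality gives $P(|\theta|\leq t)\leq c_2c_1^{-\alpha}t^\alpha\int\zeta^{-\alpha}$, and the integral is finite since $\alpha\bar\beta<1$. So for $c_2$ small the law lies in the model attached to $j$.

Put $v=c_1^2c_2$. The mean gain of $f_\omega$ on $H_0$ equals $\sqrt{vp/n}\int\zeta$, and $f_\omega$ is optimal on $H_+$. It remains to bound the gain of a classifier on $H_0$.

Let $\cL_\theta$ be the likelihood ratio with respect to the law given by $h_0\chi$. Let $\theta'$ be an independent copy of $\theta$, and put $W=n\int_{H_0}\theta\theta'dP$. Then $\E_0[\cL_\theta\cL_{\theta'}]=(1+W/n)^n$ and $\E W=0$. By the Cauchy--Schwarz inequality, the mean gain of any classifier on $H_0$ is at most
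\begin{equation}\label{second}
\int_{H_0}\E_0\big|\E_\theta[\theta(x)\cL_\theta]\big|\,dP(x)
\leq\sqrt{\frac pn\E\big[W(1+W/n)^n\big]}
\leq\sqrt{\frac pn\E\big[W^2e^{|W|}\big]}.
\end{equation}

Condition on $j,j',\omega,\omega'$, and assume by symmetry that $j\leq j'$. Given $\sigma$, the variable $W$ is linear in the $K_{j'}$ signs $\sigma'_k$, with coefficients bounded by $vNh_jh_{j'}/K_{j'}$. Its mean given $\sigma$ is linear in the $K_j$ signs $\sigma_k$, with coefficients bounded by $v\sqrt Nh_j/K_j$. Its overall conditional mean $W_0$ satisfies $|W_0|\leq v$. Two applications of Hoeffding's lemma give $\E e^{\lambda(W-W_0)}\leq e^{\lambda^2\varsigma^2/2}$ for all real $\lambda$, with
$$\varsigma^2=v^2\Big(\ell\,2^{-d|j-j'|/2}+\sqrt{\ell/K_j}\Big).$$

Take $v\leq1/4$ and $n$ large. If $|j-j'|\geq\sqrt J$, then $\varsigma\leq v$, and the conditional mean of $W^2e^{|W|}$ is at most $Cv^2$ with $C$ absolute. The other pairs $(j,j')$ have probability at most $3/\sqrt J$. For them this mean is at most $\E e^{2|W|}\leq C(\log n)^{1/8}$. Altogether
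$$\E[W^2e^{|W|}]\leq Cv^2+o(1).$$
So (\ref{second}) is at most $C'v\sqrt{p/n}$ for large $n$. For $v$ small this is less than half the mean gain of $f_\omega$ on $H_0$. The mean residual is therefore at least $c\sqrt{p_0/n}$, which proves the theorem. \qed

\end{document}
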